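# A (13/5 + ε)-approximation algorithm for the spherical k-means problem with penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spherical $k$-means problem with penalties, at most $k$ centers are placed on the unit sphere, and every node pays either its distance to the nearest center or its own penalty. Wu, Lv, Wang and Xu obtained the ratio $4(11+4\sqrt7)+\epsilon\approx 86.3$ by local search. We give a deterministic $(13/5+\epsilon)$-approximation algorithm, which loses only a factor $1+\epsilon$ on the penalties. It rounds a linear program iteratively, using the nodes of each fractional center to decide when that center is deleted. The same guarantee holds in Euclidean space, where it improves the ratio $11/3+\epsilon$ known for $k$-means without penalties.

## 1. Introduction

Grouping similar data is a basic task in data analysis, and $k$-means is its most common model. Given a finite node set $\mathcal N\subset\mathbb R^d$, the problem is

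$$\min_{S\subset\mathbb R^d,\ |S|\le k}\ \sum_{j\in\mathcal N}\min_{s\in S}\|j-s\|^2 .$$

It is NP-hard [2]. Lloyd's heuristic [16] has no worst-case guarantee, and the seeding of Arthur and Vassilvitskii [4] gives it the ratio $O(\ln k)$.

Among constant ratios, Kanungo et al. [14] obtain $9+\epsilon$ by local search. Primal-dual algorithms reach $6.357$ [1] and $5.912$ [10], and dual fitting reaches $4+\epsilon$ [9] and $3+\ln2+\epsilon$ [3]. Byrka et al. [7] introduce an iterative randomized rounding of the linear program. Its refinement [8] gives $11/3+\epsilon$, the best ratio we know of in the literature. A preprint of OpenAI [17] uses the same framework to obtain $1+2/e+\epsilon$ for metric $k$-median.

Larger ratios are known when a node may stay unclustered by paying a penalty. For this version, Zhang et al. [21] prove $25+\epsilon$, Feng et al. [11] prove $19.849+\epsilon$, and Wang et al. [18] prove $9+\epsilon$.

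In spherical $k$-means, both nodes and centers are unit vectors. Zhang et al. [20] give a $(2(4+\sqrt7)+\epsilon)$-approximation without penalties. With penalties, Ji et al. [13] study seeding, and Wu, Lv, Wang and Xu [19] show that single-swap local search has ratio $4(11+4\sqrt7)+\epsilon$. Euclidean results also transfer to the sphere with a loss of a factor $2$, since normalizing the mean of a cluster at most doubles its cost. In this way [18] gives $18+\epsilon$.

We prove the ratio $13/5+\epsilon$ for the spherical problem with arbitrary penalties (Theorem 4.8). The proof also applies to Euclidean $k$-means, with or without penalties (Corollary 4.9).

The closest earlier work is [7, 8]. There, each fractional center has a list of one unit of fractional centers, and it is deleted when a member of its list opens. From those papers we take this scheme, the linear potential used to analyze it, and the control of the budget by splitting large deletions and using an exponential function. Keeping the cheaper centers of a node after one of its own centers opens is used in [8, 17]. Surplus centers are removed in the spirit of Li and Svensson [15] and of the stability argument of [5].

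The improvement has two sources.

* The lists are not nearest-neighbor lists. They are obtained from a balanced exchange among the nodes that use a center. The cross terms in the squared distances then largely cancel when summed over those nodes, much as in the Markov type inequality for Hilbert space [6].
* Once one of its own centers opens, a node switches to a second potential that needs no geometry. This potential keeps almost half of the advantage of every cheaper surviving center.

Section 2 defines the problem and its relaxation. Section 3 gives the algorithm, Section 4 analyzes it, and Section 5 concludes.

## 2. Preliminary

An instance of the spherical $k$-means problem with penalties (Sph-$k$-MP) consists of $n$ nodes $\mathcal N\subset\mathcal S^d=\{x\in\mathbb R^d:\|x\|=1\}$, penalties $p_j\ge0$, and an integer $k\ge1$. The distance is

$$d(a,b)=1-\langle a,b\rangle=\tfrac12\|a-b\|^2 .$$

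We seek $S\subset\mathcal S^d$ with $|S|\le k$ that minimizes the first of the following two quantities:

$$\mathrm{Cost}(S)=\sum_{j\in\mathcal N}\min\{d(j,S),p_j\},\qquad \mathrm{Val}(S)=\sum_{j\in\mathcal N}\min\{\tfrac{13}5d(j,S),p_j\}.$$

The second is our benchmark. Clearly $\mathrm{Cost}\le\mathrm{Val}\le\frac{13}5\mathrm{Cost}$. We write $x_+=\max\{x,0\}$.

We start from any constant-factor solution. To fix constants, we use the result of [19]: for every $k$, one can find in polynomial time a set $S_0\subseteq\mathcal N$ of at most $k$ centers whose cost is at most $87$ times the optimum.

Next we discretize the sphere by adapting the sampling argument of [12]. Fix an integer $n_0$. Let $F$ consist of the normalized nonzero sums of $n_0$ nodes, with repetitions allowed. Then $\mathcal N\subseteq F$ and $|F|\le n^{n_0}$. Put

$$\mathrm{OPT}_k=\min\{\mathrm{Val}(O):O\subseteq F,\ |O|\le k\}.$$

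**Lemma 2.1.** *For every $O\subset\mathcal S^d$ with $|O|\le k$, we have $\mathrm{OPT}_k\le(1+n_0^{-1/2})\mathrm{Val}(O)$.*

*Proof.* It suffices to approximate the best center of a single cluster. Let the cluster have mean $\mu$, and let $r=\|\mu\|$. A center $f$ has average cost $1-\langle\mu,f\rangle$, so the best average cost is $1-r$. If $r=0$, every center is optimal.

Otherwise let $X$ be the mean of $n_0$ independent uniform nodes of the cluster. Then

$$\mathbb E\langle\mu,X\rangle=r^2,\qquad \mathbb E\|X\|\le R:=\sqrt{r^2+(1-r^2)/n_0}.$$

Hence some nonzero outcome has $\langle\mu,X/\|X\|\rangle\ge r^2/R$. Since $R\ge\max\{r,n_0^{-1/2}\}$, the additional average cost of this center is at most

$$r-\frac{r^2}R=\frac{r(1-r^2)}{n_0R(R+r)}\le\frac{1-r}{\sqrt{n_0}}.\qquad\square$$

The sphere plays no further role. We scale all vectors by $1/\sqrt2$, so that from now on $d(a,b)=\|a-b\|^2$. The following linear program has optimal value $\mathrm{LP}\le\mathrm{OPT}_k$:

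$$\begin{aligned}\min\ &\sum_{j\in\mathcal N}\Big(\tfrac{13}5\sum_{f\in F}d(f,j)\bar x_{fj}+p_j\Big(1-\sum_{f\in F}\bar x_{fj}\Big)\Big)\\ \text{s.t. }&\sum_f\bar x_{fj}\le1,\qquad 0\le\bar x_{fj}\le\bar y_f\le1,\qquad\sum_f\bar y_f\le k.\end{aligned}\tag{1}$$

## 3. Rounding algorithm

Fix $0<\delta\le1/25$ and define the constants

$$\alpha=\tfrac{13}5+10\delta\le3,\qquad\sigma=\tfrac12-\delta,\qquad\eta=\tfrac12\delta^3,$$

$$\Lambda=\lceil5/\eta\rceil,\qquad\xi=\frac1{3\Lambda^3},\qquad c=\lceil\xi^{-1}\ln(2/\delta)\rceil .$$

**States.** A state contains a multiset $S$ of open centers and a set $I$ of *items*. An item $i$ is a copy of a point of $F$ with a weight $y_i\in(0,1]$. Every node $j$ is either *active* or *settled*, and it holds a set $A_j\subseteq I$ of weight at most $1$. Write $d_{ij}=d(i,j)$ and

$$z_j=y(A_j),\qquad V_j=\sum_{i\in A_j}y_id_{ij},\qquad B_j=\min\{p_j,d(j,S)\}.$$

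With $g(z)=(1-z)(1+\delta z)$, the potential of node $j$ is

$$\Phi_j=\begin{cases}g(z_j)B_j+\alpha V_j,&j\text{ active},\\ B_j-\sigma\sum_{i\in A_j}y_i(B_j-d_{ij})_+,&j\text{ settled}.\end{cases}$$

It is nonnegative, and it equals $B_j$ when $A_j=\emptyset$. The potential of the state is

$$\Psi=\sum_j\Phi_j+\Pi,\qquad \Pi=\delta\,\mathrm{Val}(S_0)\,e^{\xi(|S|+y(I)-k)}.$$

**Moves.** A move $(u,R)$ opens a center at the item $u$ and deletes the set $R\subseteq I$ from $I$ and from every $A_j$. We also allow $u=\bot$, which opens nothing, and put $d_{\bot j}=\infty$. Lemma 4.1 will show that the change of $\Phi_j$ is at most

$$h_j(u)+\sum_{i\in R\cap A_j}y_i\ell_{ij}(u),\tag{2}$$

where the coefficients are as follows.

*Case I.* The node $j$ is settled, and it stays settled:
$$h_j(u)=-(1-\sigma)(B_j-d_{uj})_+,\qquad\ell_{ij}(u)=\sigma(B_j-d_{ij})_+.$$

*Case II.* The node $j$ is active, $u\notin A_j$, and $j$ stays active. With $\theta_{ij}=1+\delta(2z_j-1-y_i)\in[1-\delta,1+\delta]$,
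$$h_j(u)=0,\qquad\ell_{ij}(u)=\theta_{ij}\min\{B_j,d_{uj}\}-\alpha d_{ij}.$$

*Case III.* The node $j$ is active, $u\in A_j$, and $j$ becomes settled:
$$\ell_{ij}(u)=\sigma(d_{uj}-d_{ij})_+,\qquad h_j(u)=d_{uj}-\Phi_j-\sum_{i\in A_j}y_i\ell_{ij}(u).$$

For the *heavy* items $u$ defined below, Case III is replaced by the following one.

*Case IV.* The node $j$ is active, $u\in A_j$, and $j$ stays active. It also drops from $A_j$ every $i$ with $\alpha d_{ij}>(1+\delta)d_{uj}$. The coefficients in (2) are now
$$h'_j(u)=-g(z_j)(B_j-d_{uj})_+-\sum_{i\in A_j}y_i\big(\alpha d_{ij}-(1+\delta)d_{uj}\big)_+,$$
$$\ell'_{ij}(u)=\big((1+\delta)d_{uj}-\alpha d_{ij}\big)_+.$$

**Lists.** A *list* for an item $i$ is a probability vector $(N_{iu})_{u\in I\cup\{\bot\}}$ with $N_{iu}=y_uK_{iu}$ and $K_{iu}\in[0,1]$ for $u\in I$. For a real number $x$, put $\tilde x=x+\eta x_+$. A list is *optimal* if it minimizes

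$$\sum_uN_{iu}\sum_{j:\,i\in A_j}\tilde\ell_{ij}(u),$$

with the coefficients of Cases I–III. An optimal list is found greedily.

**Trials.** Given lists for all items, the *load* of $J\subseteq I$ on $u$ is $M_u(J)=\sum_{i\in J}y_iK_{iu}$. Put $M_u=M_u(I)$, and call $u$ *heavy* if $M_u>3\Lambda^2$. For heavy $u$, greedily partition $I$ into blocks with loads in $[\Lambda,3\Lambda]$. For any other item $u$, the only block is $I$. There are two kinds of *trials*.

* For every $u\in I$ and every block $J$ of $u$, there is a random move $(u,R)$. Each $i\in J$ enters $R$ independently with probability
$$K'_{iu}=\frac{1-e^{-\xi y_iK_{iu}}}{1-e^{-\xi y_i}}.$$
* For every $i\in I$, there is the move $(\bot,\{i\})$.

The *score* of a move is the change of $\Pi$ plus the sum of the bounds (2) over all nodes. The expected score of a trial is a linear expression plus a product. So it is easy to compute, also after some random choices have been fixed.

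**Algorithm 1.**

*Step 0.* Compute $S_0$, and return it if its cost is zero. Otherwise solve (1). For each $f\in F$, cut the interval $[0,\bar y_f]$ at all values $\bar x_{fj}$. Each piece becomes an item at $f$ whose weight is $1-\delta$ times its length. Let $A_j$ consist of the pieces inside the intervals $[0,\bar x_{fj}]$.

*Step 1.* Add an item of weight $\delta$ at each center of $S_0$. If $\frac{13}5d(j,S_0)\le p_j$, add the nearest of these items to $A_j$. Set $S=\emptyset$ and make all nodes active.

*Step 2.* If $I=\emptyset$, return $S$. Otherwise compute optimal lists and choose a trial of minimum expected score. Fix its random choices one at a time without increasing the conditional expected score. Perform the resulting move and repeat Step 2.

Algorithm 1 may open $c$ centers too many. To remove them, fix $0<\beta\le1/4$ and put $T=\lceil2112\,c/\beta^3\rceil$.

**Algorithm 2.**

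*Step 0.* If $k\le c$, return the cheapest subset of $F$ of size at most $k$.

*Step 1.* Run Algorithm 1 with $k-c$ in place of $k$, and record its output.

*Step 2.* Compute $S_0$ for the budget $k$. Enumerate all nonempty sets $X$ of size at most $k$ obtained from $S_0$ by deleting at most $T+c$ points and adding at most $T$ points of $F$. For each $X$, partition $\mathcal N$ according to the nearest point of $X$. For each part $C$, choose $f\in F$ minimizing $\sum_{j\in C}\min\{p_j,d(j,f)\}$. Record the set of chosen centers.

*Step 3.* Return the cheapest recorded set.

We describe the algorithms with exact arithmetic. Evaluating square roots and exponentials to polynomially many bits causes an error that is absorbed in $\epsilon$.

## 4. Analysis

We show that Step 2 of Algorithm 1 never increases $\Psi$. The first lemma checks the four cases.

**Lemma 4.1.** *In each of Cases I–IV, the change of $\Phi_j$ is at most (2).*

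*Proof.* The new value of $B_j$ is $B'=\min\{B_j,d_{uj}\}$. As a function of $B_j$, the settled potential has slope at least $1-\sigma$. In Case I, first lower $B_j$ to $B'$ and then delete $R$. In Case III, replace $B'$ by its upper bound $d_{uj}$ in the new potential.

Now suppose that an active node loses a set $D\subseteq A_j$ of weight $\rho$. Then

$$g(z_j-\rho)-g(z_j)=\rho\big(1+\delta(2z_j-1)\big)-\delta\rho^2\le\sum_{i\in D}y_i\theta_{ij}.$$

So its potential changes by at most $g(z_j)(B'-B_j)+\sum_{i\in D}y_i(\theta_{ij}B'-\alpha d_{ij})$. This gives Case II. With $\theta_{ij}B'\le(1+\delta)d_{uj}$, it also gives Case IV. $\square$

Next we construct lists to compare with the optimal ones. The algorithm does not have to compute them. For a fixed item $i$ and numbers $K_u$, we use the following notation.

* $C$: the active nodes $j$ with $i\in A_j$.
* $P_u=\{j\in C:u\in A_j\}$ and $Q_u=C\setminus P_u$, for $u\in I$.
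* $Y=\sum_{u\in I}y_uK_u$: the total weight of items in the list.
* $\kappa_j=\sum_{u\in A_j}y_uK_u$ and $\pi_j=z_j-\kappa_j$: the weights of $A_j$ inside and outside the list.

**Lemma 4.2.** *There are numbers $K_u\in[0,1]$ for $u\in I$ and $t_j\in[0,1]$ for $j\in C$ such that, with $t(Q)=\sum_{j\in Q}t_j$:*

*(a) $K_u\,t(Q_u)=(1-K_u)|P_u|$ for every $u$;*

*(b) $t_j(1-\kappa_j)=\pi_j$ for every $j$;*

*(c) $Y\le1$, and if $Y<1$ then every $t_j$ is zero.*

*Proof.* Fix $\zeta>0$. For $t\in[0,1]^C$, define

$$K_u=\frac{|P_u|}{|P_u|+t(Q_u)+\zeta}.$$

Map $t$ to the vector whose $j$th entry is $\pi_j/(\pi_j+1-z_j)$ if $z_j<1$, and is $1$ if $z_j=1$. This map is continuous, so it has a fixed point by Brouwer's theorem. The fixed point satisfies (b), because $1-\kappa_j=\pi_j+1-z_j$.

Multiply $K_u(t(Q_u)+\zeta)=(1-K_u)|P_u|$ by $y_u$ and sum over $u$. This gives

$$\sum_jt_j(Y-\kappa_j)+\zeta Y=\sum_j\pi_j=\sum_jt_j(1-\kappa_j).$$

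Thus $(1-Y)t(C)=\zeta Y$, and in particular $Y\le1$. Any limit point of $(K,t)$ as $\zeta\to0$ satisfies (a)–(c). $\square$

We will use three consequences of (b) and (c):

$$t_j\sum_{u\in I\setminus A_j}y_uK_u=\pi_j,\qquad(1-t_j)(1-\kappa_j)=1-z_j,\qquad(1-t_j)\pi_j=t_j(1-z_j).\tag{3}$$

The geometry of these lists reduces to a scalar inequality. For $K\in[0,1]$, let $q=1-K$, $r=2K-1$, and

$$s=s(K)=\max\{\tfrac15+\tfrac3{20}r,\ \tfrac15+\tfrac25r,\ r\}\in[0,1].$$

For real $m$, define

$$L(m,K)=q\Big(1+\tfrac52s^2-\tfrac65m^2-(\tfrac12-m)_+\Big)+2K(1-s)m_++\tfrac56(s-\tfrac15)^2 .$$

**Lemma 4.3.** *For all real $m$ and all $K_1,K_2\in[0,1]$, we have $L(m,K_1)+L(1-m,K_2)\le\frac85$.*

*Proof.* Put

$$H=2K(1-s),\qquad E=(s-\tfrac15)\Big(r-(\tfrac52q+\tfrac56)(s-\tfrac15)\Big).$$

Expanding $L$ gives

$$\begin{aligned}L(\tfrac12+e,K)&=0.8-E+(H-1.2q)e-1.2qe^2&&(e\ge0),\\ L(\tfrac12-e,K)&=0.8-E-(H-0.2q)e-1.2qe^2&&(0\le e\le\tfrac12).\end{aligned}$$

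Also $L(m,K)\le L(0,K)$ for $m\le0$. We verify below that $E\ge0$ and that

1. $(H-1.2q-0.4)_+^2\le4.8\,qE$;
2. $(H-1.2q)_+^2\le0.96\,q$;
3. $(0.4+0.2q-H)e\le E+1.2qe^2$ for $0\le e\le\frac12$.

By the AM–GM inequality, 1 and 2 give $L(\frac12+e,K)\le0.8+0.4\min\{e,\frac12\}$. By 3, $L(\frac12-e,K)\le0.8-0.4\min\{e,\frac12\}$ for all $e\ge0$. Adding these two bounds proves the lemma.

*Range $0\le K\le\frac12$.* Here $-1\le r\le0$, $q\ge\frac12$ and $s=0.2+0.15r$. So $E\ge0.075r^2$ and $H=0.8+0.65r-0.15r^2$. Hence $H-1.2q\le0.2$, which gives 1 and 2. Moreover,

$$0.6|r|q-(0.4+0.2q-H)=0.15(1+r)(2+r)\ge0.$$

Since $0.6|r|qe\le0.075r^2+1.2q^2e^2$, we obtain 3.

*Range $\frac12\le K\le\frac23$.* Here $0\le r\le\frac13$, $\frac13\le q\le\frac12$ and $s=0.2+0.4r$. So $E\ge r^2/15$ and $H=0.8+0.4r-0.4r^2\ge0.8$, which gives 3. Further,

$$H-1.2q-0.4=r-0.4r^2-0.2\le0.3r.$$

This gives 1 because $0.09\le4.8/45$. It gives 2 because $H-1.2q\le0.5$ and $0.25\le0.96/3$.

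*Range $\frac23\le K\le1$.* Here $q\le\frac13$, $s=1-2q$, $H=4q(1-q)$, and

$$E=(0.8-2q)\big(\tfrac13-\tfrac73q+5q^2\big)\ge\tfrac{11}{180}(0.8-2q).$$

We have $H-1.2q-0.4=4(q-0.2)(0.5-q)\le0.09$. This is positive only when $q>0.2$, and then $4.8qE\ge4.8\cdot\frac{11}{180}\cdot\frac2{45}>0.09^2$. This proves 1.

Condition 2 follows from $q(2.8-4q)^2\le0.82$, where the maximum is attained at $q=7/30$. Finally, 3 follows from

$$2E-(0.4+0.2q-H)=\tfrac1{15}(2-19q+200q^2-300q^3)\ge\tfrac1{15}(2-19q+100q^2)>0.\qquad\square$$

Apply Lemma 4.2 to every item $i$, and call the resulting numbers $K_{iu}$ and $t_{ij}$. For an active node $j$, define

$$D_j=\sum_{i\in A_j}y_it_{ij}\sum_{u\in I\setminus A_j}y_uK_{iu}\big(d_{uj}-\tfrac{13}5d_{ij}\big),$$

$$G_j=\sum_{i,u\in A_j}y_iy_u(1-K_{iu})(d_{uj}-d_{ij})_+ .$$

The first quantity measures the loss when centers outside $A_j$ open. The second measures the advantage of cheaper items that survive an opening inside $A_j$. The following lemma is the main estimate.

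**Lemma 4.4.** *Summing over the active nodes, $\sum_j(D_j-\frac12G_j)\le\frac85\sum_jV_j$.*

*Proof.* Fix an item $i$, use the notation of Lemma 4.2, and move the origin to $i$. Let $x_j$ be the position of node $j$, and identify each item with its position. Write $q_u=1-K_u$ and $s_u=s(K_u)$. We first bound

$$\Delta_i=\sum_uy_uK_u\sum_{j\in Q_u}t_j\big(d_{uj}-\tfrac{13}5d_{ij}\big).$$

These quantities satisfy $\sum_iy_i\Delta_i=\sum_jD_j$.

Since $-2s_u\langle u,x_j\rangle\le\frac52s_u^2\|u\|^2+\frac25\|x_j\|^2$, we have

$$d_{uj}-\tfrac{13}5d_{ij}\le(1+\tfrac52s_u^2)\|u\|^2-\tfrac65\|x_j\|^2-2(1-s_u)\langle u,x_j\rangle .$$

We transfer each of the three terms from pairs with $j\in Q_u$ to pairs with $j\in P_u$. For the first term use (a). For the second use the first identity in (3). For the third use $\sum_{Q_u}t_jx_j=X-\sum_{P_u}t_jx_j$, where $X=\sum_{j\in C}t_jx_j$. With $U=\sum_uy_uK_u(1-s_u)u$, the result is

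$$\Delta_i\le\sum_{j\in C}\sum_{u\in A_j}y_u\Big[q_u\big((1+\tfrac52s_u^2)\|u\|^2-\tfrac65\|x_j\|^2\big)+2t_jK_u(1-s_u)\langle u,x_j\rangle\Big]-2\langle X,U\rangle.\tag{4}$$

To bound the last term, define

$$b_j=\sum_{u\in A_j}y_u(u-x_j),\qquad W_j=\tfrac12\sum_{u,v\in A_j}y_uy_v\|u-v\|^2=z_jV_j-\|b_j\|^2 .$$

Neither quantity depends on $i$, and $W_j\le V_j$. We claim that

$$-2\langle X,U\rangle\le\sum_{j\in C}\Big[\tfrac85(V_j-W_j)+\tfrac56\sum_{u\in A_j}y_u(s_u-\tfrac15)^2\|u\|^2\Big].\tag{5}$$

This is clear if $t(C)=0$. Otherwise put $w_{ju}=y_u(q_u+t_jK_u)\le y_u$ for $u\in A_j$. By (b) and (a),

$$\sum_{u\in A_j}w_{ju}=t_j,\qquad\sum_{j\in P_u}w_{ju}=y_uK_u\,t(C).$$

Therefore $t(C)U-\frac45X=\sum_j(\frac45e_j-f_j)$, where

$$e_j=\sum_{u\in A_j}w_{ju}(u-x_j),\qquad f_j=\sum_{u\in A_j}w_{ju}(s_u-\tfrac15)u .$$

Nodes with $t_j=0$ have $e_j=f_j=0$, and we omit them. We use, in turn, the inequality $-4\langle a,b\rangle\le\|a-b\|^2$, the Cauchy–Schwarz inequality, and $\|a-b\|^2\le4\|a\|^2+\frac43\|b\|^2$:

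$$-2\langle X,U\rangle\le\frac{5\,\|t(C)U-\frac45X\|^2}{8\,t(C)}\le\frac58\sum_j\frac{\|\frac45e_j-f_j\|^2}{t_j}\le\sum_j\frac{\frac85\|e_j\|^2+\frac56\|f_j\|^2}{t_j}.$$

By Cauchy–Schwarz, $\|f_j\|^2\le t_j\sum_{u\in A_j}y_u(s_u-\frac15)^2\|u\|^2$. Also,

$$e_j=t_jb_j+(1-t_j)\sum_{u\in A_j}y_uq_u(u-x_j).$$

Convexity, Cauchy–Schwarz and the last identity in (3) give

$$\|e_j\|^2\le t_j\|b_j\|^2+(1-t_j)\pi_jV_j=t_j\big(\|b_j\|^2+(1-z_j)V_j\big)=t_j(V_j-W_j).$$

This proves (5).

Now insert (5) into (4), and subtract $\frac12y_uq_u(d_{uj}-d_{ij})_+$ for each $j\in C$ and $u\in A_j$. If $u\ne0$, let $m=\langle u,x_j\rangle/\|u\|^2$. Then

$$\|x_j\|^2\ge m^2\|u\|^2,\qquad t_j\langle u,x_j\rangle\le m_+\|u\|^2,\qquad d_{uj}-d_{ij}=(1-2m)\|u\|^2.$$

So the terms of the pair $(j,u)$ add up to at most $y_u\|u\|^2L(m,K_u)$. If $u=0$, they add up to at most $0$.

Write $m_{iuj}$ for this value of $m$. Multiply by $y_i$ and sum over $i$, omitting pairs of items at the same position:

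$$\sum_j(D_j-\tfrac12G_j)\le\sum_j\Big[\tfrac85z_j(V_j-W_j)+\sum_{i,u\in A_j}y_iy_u\,d(i,u)\,L(m_{iuj},K_{iu})\Big].$$

Since $m_{uij}=1-m_{iuj}$, Lemma 4.3 bounds the inner sum by $\frac85W_j$. As $z_j\le1$, each bracket is at most $\frac85V_j$. $\square$

Every active node satisfies the following invariant:

$$z_j\le1-\delta,\quad\text{or}\quad A_j\text{ contains an item of weight }\delta.\tag{6}$$

Indeed, (6) holds after Step 1 of Algorithm 1, and it is preserved when items leave $A_j$. It provides the slack that we need to control the number of centers.

**Lemma 4.5.** *With optimal lists and the coefficients of Cases I–III,*

$$\sum_j\Big[\sum_{u\in I}y_u\tilde h_j(u)+\sum_{i\in A_j}y_i\sum_{u\in I\cup\{\bot\}}N_{iu}\tilde\ell_{ij}(u)\Big]\le-5\delta\sum_{j\text{ active}}V_j.\tag{7}$$

*Proof.* It suffices to prove (7) for the lists of Lemma 4.2, with the missing weight placed on $\bot$. A settled node contributes at most

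$$\big((1+\eta)\sigma-(1-\sigma)\big)\sum_{i\in A_j}y_i(B_j-d_{ij})_+\le0 .$$

For an active node $j$, let $\Gamma_j$ be its bracket in (7) without the tildes. The terms with $u\in A_j$ sum to

$$V_j-z_j\Phi_j-\sigma G_j.$$

In the other terms, use $\min\{B_j,d_{uj}\}\le(1-t_{ij})B_j+t_{ij}d_{uj}$ for $u\in I$, and recall that $t_{ij}=0$ whenever $N_{i\bot}>0$. By (3) and $\alpha\ge\frac{13}5(1+\delta)$, these terms sum to at most

$$(1-z_j)\Big(B_j\sum_{i\in A_j}y_i\theta_{ij}-\alpha V_j\Big)+(1+\delta)D_j.$$

Put $Z_j=z_j(1-z_j)B_j$. By (6), the terms containing $B_j$ in the last two displays sum to

$$-\delta(1-z_j)B_j\Big(z_j(1-z_j)+\sum_{i\in A_j}y_i^2\Big)\le-\delta^3Z_j .$$

Thus $\Gamma_j\le(1-\alpha)V_j+(1+\delta)D_j-\sigma G_j-\delta^3Z_j$. Lemma 4.4 and $G_j\le V_j$ now give

$$\sum_j\Gamma_j\le\sum_j\Big[\big(1-\alpha+\tfrac85(1+\delta)+\tfrac32\delta\big)V_j-\delta^3Z_j\Big]\le-\sum_j(6\delta V_j+\delta^3Z_j).$$

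Finally, $\tilde x=(1+\eta)x+\eta(-x)_+$. We have $h_j(u)\ge-\Phi_j$ for $u\in A_j$, $h_j(u)=0$ for other $u$, and $\ell_{ij}(u)\ge-\alpha d_{ij}$. Hence the negative parts of the terms of $\Gamma_j$ total at most $z_j\Phi_j+\alpha V_j\le2Z_j+6V_j$. Since $\eta=\delta^3/2$, (7) follows. $\square$

**Lemma 4.6.** *If $I\ne\emptyset$, then some trial has nonpositive expected score.*

*Proof.* Let $\omega=(1+1/\Lambda)/(1-1/\Lambda)^2$, so that $\omega e^\xi\le1+\eta$. Give each trial that opens $u$ the weight $y_u$ if $M_u\le1$, and the weight $\omega y_u$ otherwise. Give the trial $(\bot,\{i\})$ the weight $\omega N_{i\bot}$. We show that the weighted sum of the expected scores is nonpositive.

*The change of $\Pi$.* By the choice of $K'_{iu}$, the trial with item $u$ and block $J$ multiplies $\Pi$ by $e^{\xi x}$ in expectation, where $x=1-M_u(J)$. For $(\bot,\{i\})$, the same holds with $x=-y_i$. In all cases $|x|\le3\Lambda^2$, so

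$$e^{\xi x}-1\le\xi(x+|x|/\Lambda).$$

A heavy item has $n_u\le M_u/\Lambda$ blocks. Their values of $x$ are negative and sum to $n_u-M_u\le(1-1/\Lambda)(1-M_u)$. By the choice of $\omega$, the weighted expected change of $\Pi$ is therefore at most

$$\xi\Pi\,(1+1/\Lambda)\Big[\sum_uy_u(1-M_u)-\sum_iy_iN_{i\bot}\Big].$$

The bracket is zero because every list sums to $1$.

*The bounds (2).* We have $K_{iu}\le K'_{iu}\le e^\xi K_{iu}$. Also, $ax\le\tilde x$ whenever $1\le a\le1+\eta$. In Cases I and II we have $h_j(u)\le0$, so counting it once per block can only lower the sum. Hence the weighted expected sum of the bounds (2) is at most the left side of (7), plus a correction for Case IV.

To bound the correction, fix an active node $j$ and a heavy item $u\in A_j$. Its contribution is $\omega y_uE_{uj}$, where

$$E_{uj}=n_uh'_j(u)-h_j(u)+\sum_{i\in A_j}y_iK'_{iu}\big(\ell'_{ij}(u)-\ell_{ij}(u)\big).$$

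We use three estimates. The first follows from $g(z)+(1+\delta)z\le1+\delta$, and the last from $\alpha-1-\delta\ge1$:

$$h'_j(u)+\sum_{i\in A_j}y_i\ell'_{ij}(u)\le(1+\delta)d_{uj}-\Phi_j=\delta d_{uj}+h_j(u)+\sum_{i\in A_j}y_i\ell_{ij}(u),$$

$$\ell_{ij}(u)-\ell'_{ij}(u)\le\min\{d_{uj},\alpha d_{ij}\},$$

$$h'_j(u)\le-\mu_ud_{uj},\qquad\text{where }\mu_u=y(\{i\in A_j:d_{ij}\ge d_{uj}\}).$$

Together they give

$$E_{uj}\le\delta d_{uj}+\min\{d_{uj},\alpha V_j\}-(n_u-1)\mu_ud_{uj}.$$

A heavy item has $n_u-1\ge\Lambda\ge1/\delta$, so $E_{uj}\le\delta d_{uj}$ when $\mu_u\ge\delta$. The items $u\in A_j$ with $\mu_u<\delta$ have total weight less than $\delta$, as is seen by considering the one closest to $j$. Thus the correction for $j$ is at most $\omega(\delta+\alpha\delta)V_j\le5\delta V_j$. The right side of (7) pays for it. $\square$

**Lemma 4.7.** *Algorithm 1 runs in polynomial time. Its output satisfies $|S|\le k+c$ and $\mathrm{Cost}(S)\le(1+685\delta)\mathrm{OPT}_k$.*

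*Proof.* Assume $\mathrm{Val}(S_0)>0$. After Step 1 we have $y(I)\le k$ and

$$\sum_j\big((1-z_j)p_j+\tfrac{13}5V_j\big)=(1-\delta)\mathrm{LP}+\delta\,\mathrm{Val}(S_0).$$

The sum of the $\Phi_j$ is at most $1+4\delta$ times this quantity. Since $\mathrm{LP}\le\mathrm{Val}(S_0)$, the initial potential satisfies

$$\Psi\le(1+4\delta)\mathrm{LP}+3\delta\,\mathrm{Val}(S_0)\le2\,\mathrm{Val}(S_0).$$

By Lemmas 4.1 and 4.6, $\Psi$ never increases. Hence $\Pi\le2\,\mathrm{Val}(S_0)$ throughout, which implies $|S|+y(I)\le k+c$. Every move enlarges the multiset $S$ or deletes an item, so there are polynomially many moves.

At the end every $A_j$ is empty, so $\mathrm{Cost}(S)=\sum_j\Phi_j\le\Psi$. The claim follows from $\mathrm{LP}\le\mathrm{OPT}_k$ and $\mathrm{Val}(S_0)\le\frac{13}5\cdot87\,\mathrm{OPT}_k\le227\,\mathrm{OPT}_k$. $\square$

We can now prove the main result.

**Theorem 4.8.** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm for Sph-$k$-MP that returns a set $S$ of at most $k$ centers with*

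$$\mathrm{Cost}(S)\le(1+\epsilon)\min_{O\subset\mathcal S^d,\ |O|\le k}\ \sum_{j\in\mathcal N}\min\{\tfrac{13}5d(j,O),p_j\}.$$

*In particular, Sph-$k$-MP has a $(13/5+\epsilon)$-approximation algorithm.*

*Proof.* For fixed $\delta$, $\beta$ and $n_0$, Algorithm 2 runs in polynomial time and returns at most $k$ centers. By Lemma 2.1, it suffices to bound its cost by $(1+O(\delta+\beta))\mathrm{OPT}_k$. This is clear if $k\le c$. Otherwise let $O\subseteq F$ attain $\mathrm{OPT}_k$. If $|O|\le k-c$, Step 1 succeeds by Lemma 4.7. So assume $|O|>k-c\ge1$.

For $o\in O$, let $\nu(o)$ be the nearest other center of $O$, and let $r_o=\|o-\nu(o)\|$. Partition $\mathcal N$ into sets $N^O(o)$ according to the nearest center of $O$. Call $o$ *missed* if no point of the set $S_0$ in Step 2 is within Euclidean distance $\beta r_o$ of it.

*Case 1: more than $T$ centers are missed.* Let $o$ be missed, let $j\in N^O(o)$, and let $s$ be the center of $S_0$ nearest to $j$. Then $\beta r_o\le\|j-o\|+\|j-s\|$, and so

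$$d(j,\nu(o))\le8\beta^{-2}\big(d(j,o)+d(j,s)\big).$$

This remains true when all three distances are truncated at $p_j$. Put $e_o=\sum_{j\in N^O(o)}\min\{p_j,d(j,\nu(o))\}$. It follows that

$$\sum_{o\text{ missed}}e_o\le8\beta^{-2}\big(\mathrm{Cost}(O)+\mathrm{Cost}(S_0)\big)\le704\,\beta^{-2}\,\mathrm{OPT}_k .$$

By the choice of $T$, the $3c$ smallest of these values $e_o$ sum to at most $\beta\,\mathrm{OPT}_k$.

The graph with edges $\{o,\nu(o)\}$ has at most one cycle in each component, so it is 3-colorable. Among these $3c$ centers, choose $c$ of the same color and delete them from $O$. For each deleted $o$, the center $\nu(o)$ remains. Hence $\mathrm{OPT}_{k-c}\le(1+\frac{13}5\beta)\mathrm{OPT}_k$, and Step 1 succeeds by Lemma 4.7.

*Case 2: at most $T$ centers are missed.* Let $x_o=o$ if $o$ is missed. Otherwise let $x_o$ be a point of $S_0$ within distance $\beta r_o$ of $o$. These points are distinct because $\beta<1/2$. They include all but at most $T+c$ points of $S_0$. So Step 2 considers $X=\{x_o:o\in O\}$.

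Suppose that $j\in N^O(o)$ is placed in the part of $x_{o'}$, where $o'\ne o$. Put $a=\|j-o\|$ and $a'=\|j-o'\|$. Both $r_o$ and $r_{o'}$ are at most $a+a'$, so

$$a'-\beta(a+a')\le\|j-x_{o'}\|\le\|j-x_o\|\le a+\beta(a+a').$$

Thus $a'\le\frac{1+2\beta}{1-2\beta}a$. Step 2 may choose $o'$ as the center for the part of $x_{o'}$. Therefore it records a solution of cost at most

$$\Big(\frac{1+2\beta}{1-2\beta}\Big)^2\mathrm{Cost}(O)\le(1+O(\beta))\,\mathrm{OPT}_k .\qquad\square$$

**Corollary 4.9.** *The guarantee of Theorem 4.8 also holds for $k$-means in $\mathbb R^d$, with or without penalties.*

*Proof.* Sections 3 and 4 need only a finite set $F$ in Euclidean space and constant-factor solutions contained in it. Let $F$ consist of the means of $n_0$ nodes, with repetitions allowed. The mean of $n_0$ independent uniform nodes of a cluster has expected cost $1+1/n_0$ times the optimal cost of that cluster [12]. This replaces Lemma 2.1.

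For the budgets $k$ and $k-c$, take $S_0$ from the $(25+\epsilon)$-approximation of [21] for Euclidean $k$-means with penalties, and add its centers to $F$. The problem without penalties is the case of sufficiently large $p_j$. $\square$

## 5. Conclusions

We have given a deterministic $(13/5+\epsilon)$-approximation algorithm for spherical and Euclidean $k$-means with arbitrary penalties. On the penalties it loses only a factor $1+\epsilon$.

No other choice of lists improves the constant in Lemma 4.4. To see this, place nodes and items of weight $1/2$ alternately on a large regular polygon with unit sides. Let each node have a very large penalty and hold its two neighbors. A list of one unit of items puts weight at least $1/2$ on items other than its owner. Each such item has squared distance at least $9-o(1)$ from one of the owner's two nodes. A ratio $a$ therefore requires $(9-a)/4\le a-1$, that is, $a\ge13/5$.

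This example limits only our potential, which is essentially linear in the surviving weight. It would be interesting to find a nonlinear potential that gives a smaller ratio, and to reduce the running time to that of practical local search.

## References

[1] S. Ahmadian, A. Norouzi-Fard, O. Svensson and J. Ward, Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms, *SIAM Journal on Computing*, 49 (2020), FOCS17-97–FOCS17-156.

[2] D. Aloise, A. Deshpande, P. Hansen and P. Popat, NP-hardness of Euclidean sum-of-squares clustering, *Machine Learning*, 75 (2009), 245–248.

[3] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma and E. van Wijland, Spectral dual fitting for $k$-means, arXiv:2607.14654, 2026.

[4] D. Arthur and S. Vassilvitskii, $k$-means++: The advantages of careful seeding, *Proceedings of SODA*, (2007), 1027–1035.

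[5] P. Awasthi, A. Blum and O. Sheffet, Stability yields a PTAS for $k$-median and $k$-means clustering, *Proceedings of FOCS*, 2010.

[6] K. Ball, Markov chains, Riesz transforms and Lipschitz maps, *Geometric and Functional Analysis*, 2 (1992), 137–172.

[7] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan and Z. Wang, $k$-clustering via iterative randomized rounding, arXiv:2604.06046, 2026.

[8] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan and Z. Wang, Iterative randomized rounding for $k$-median in general and Euclidean metrics, arXiv:2610.31229, 2026.

[9] M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee and E. van Wijland, A $(4+\epsilon)$-approximation for Euclidean $k$-means via non-monotone dual-fitting, *Proceedings of STOC*, 2026.

[10] V. Cohen-Addad, H. Esfandiari, V. Mirrokni and S. Narayanan, Improved approximations for Euclidean $k$-means and $k$-median, via nested quasi-independent sets, *Proceedings of STOC*, 2022.

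[11] Q. Feng, Z. Zhang, F. Shi and J. Wang, An improved approximation algorithm for the $k$-means problem with penalties, *Proceedings of FAW*, (2019), 170–181.

[12] M. Inaba, N. Katoh and H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering, *Proceedings of SoCG*, (1994), 332–339.

[13] S. Ji, D. Xu, L. Guo, M. Li and D. Zhang, The seeding algorithm for spherical $k$-means clustering with penalties, *Journal of Combinatorial Optimization*, 2020.

[14] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman and A. Y. Wu, A local search approximation algorithm for $k$-means clustering, *Computational Geometry*, 28 (2004), 89–112.

[15] S. Li and O. Svensson, Approximating $k$-median via pseudo-approximation, *SIAM Journal on Computing*, 45 (2016), 530–547.

[16] S. Lloyd, Least squares quantization in PCM, *IEEE Transactions on Information Theory*, 28 (1982), 129–137.

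[17] OpenAI, The approximation threshold for metric $k$-median, preprint, github.com/openai/math, 2026.

[18] Y. Wang, R. H. Möhring, C. Wu, D. Xu and D. Zhang, Outliers detection is not so hard: Approximation algorithms for robust clustering problems using local search techniques, arXiv:2012.10884, 2020.

[19] C. Wu, W. Lv, Y. Wang and D. Xu, Approximation algorithm for spherical $k$-means problem with penalty, *Journal of Industrial and Management Optimization*, 2022.

[20] D. Zhang, Y. Cheng, M. Li, Y. Wang and D. Xu, Local search approximation algorithms for the spherical $k$-means problem, *Proceedings of AAIM*, (2019), 341–351.

[21] D. Zhang, C. Hao, C. Wu, D. Xu and Z. Zhang, Local search approximation algorithms for the $k$-means problem with penalties, *Journal of Combinatorial Optimization*, 37 (2019), 439–453.
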